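# Bounded or Exponential: Weakened Disjunctions and Unary Encodings of Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qualizza observed that redundant terms in a disjunction can improve the cut obtained by monoidal strengthening. We measure the value of such terms by means of a general dichotomy. Take a bounded rational mixed integer program and a valid rational inequality, and replace each integer variable by a shifted sum of about $2k$ 0-1 variables. For every family of disjunctions of bounded dimension that includes the splits, the number of cuts needed to derive the inequality exactly is either bounded in $k$ or $2^{\Theta(k)}$. It is exponential precisely when the original program has no finite derivation. The same holds for monoidal strengthening of a 0-1 split with any number of extra terms, where the Fine interiors of certain lattice polytopes decide the case. For each $q\ge 3$, one cut from a split weakened to $q$ terms can replace exponentially many cuts from arbitrary disjunctions with $q-1$ convex terms. In the other direction, there is a four-term cut whose exact derivation takes exponentially many monoidal cuts, however many terms are added.

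## 1 Introduction

Let $Q$ be a linear relaxation of a mixed integer program, and suppose that every feasible point satisfies

$$\bigvee_{i=1}^q (s_i\ge 1), \tag{1}$$

where the $s_i$ are affine functions, nonnegative on $Q$. A disjunction of linear inequalities can be scaled to this form once lower bounds on the left-hand sides are known. An inequality valid on the intersection of $Q$ with each term is a *cut* from the disjunction. We call an affine function of the integer variables *integral* if its coefficients and constant term are integers. The monoidal strengthening of Balas and Jeroslow [1] rests on the following fact.

**Proposition 1.1.** *If $m_1,\dots,m_q$ are integral and $\sum_i m_i\ge0$ on $Q$, then every feasible point satisfies*

$$\bigvee_{i=1}^q (s_i+m_i\ge 1). \tag{2}$$

Indeed, at such a point either some $m_i$ is at least 1 or all of them vanish.

Balas and Qualizza [2] noticed that this step can give more if (1) is first weakened by additional terms. They take a 0-1 variable $x_1$, start from $s_1=1-x_1$ and $s_2=x_1$, and append copies of one of the two terms. The resulting lopsided cuts sometimes dominate the Gomory mixed integer (GMI) cut, although the gain in their experiments was usually small. This leaves open how much the idea yields when the added terms and the $m_i$ are chosen freely.

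Call a cut from (2), with these $s_1,s_2$ and any $s_3,\dots,s_q$ nonnegative on $Q$, a *monoidal cut with $q$ terms*.

**Proposition 1.2.** *In a program with a 0-1 variable, the monoidal cuts with $q$ terms are exactly the cuts from the disjunctions*

$$\bigvee_{i=1}^q (g_i\le 0),\qquad g_i \text{ integral},\quad g_1+\dots+g_q\equiv q-1. \tag{3}$$

*Proof.* Given (2), put $g_1=1-s_1-m_1+\sum_i m_i$, $g_2=1-s_2-m_2$, and $g_i=1-m_i$ for $i\ge3$. These functions sum to $q-1$, and on $Q$ the inequality $g_i\le0$ implies $s_i+m_i\ge1$. Conversely, given (3), take $s_i=0$ for $i\geq 3$ and $m_i=1-g_i-s_i$ for all $i$. Then $\sum_i m_i\equiv 0$ and (2) is (3). □

To compare such cuts with others we need some definitions. A *disjunction on $\mathbb R^e$* is a finite list of rational polyhedra, its terms, that cover $\mathbb Z^e$. Taking preimages of the terms under an affine map with integral components gives an *instance* of it. A *family* $\mathcal D$ is a set of disjunctions that includes the split $(t\le0)\vee(t\ge1)$. It has *dimension at most $e$* if each member lives in a space of dimension at most $e$. Splits, $t$-branch splits for fixed $t$, and the disjunctions given by rational lattice-free polyhedra in a fixed dimension are all families of bounded dimension.

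Each disjunction (3) is an instance of

$$(t_1\le0)\vee\dots\vee(t_{q-1}\le0)\vee\Big(\sum_i t_i\ge q-1\Big).$$

Let $\mathcal M_q$ be the family of these disjunctions with at most $q$ terms, and let $\mathcal M=\bigcup_q\mathcal M_q$. The family $\mathcal M_2$ gives the split cuts. The dimension of $\mathcal M$ is unbounded.

A *$\mathcal D$-proof* of an inequality from a polytope is a sequence of inequalities that ends with it. Each must be a cut, for the polytope tightened by the earlier inequalities, from an instance of a member of $\mathcal D$ in the integer variables. Its *length* is the number of cuts. Coefficients are unrestricted and cuts may be reused.

Throughout, $P\subseteq[0,R]^d\times\mathbb R^p$ is a rational polytope with variables $(u,y)$, where $R\ge3$ is an integer and $u$ is integer constrained. Its mixed integer hull is $P_I$, and $f$ is a rational affine function with $f\le0$ on $P_I$. The *unary encoding* of $P$ with padding $k$ has $n=d(2k+R)$ 0-1 variables, divided into blocks $N_1,\dots,N_d$ of size $2k+R$:

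$$P^k=\{(x,y)\in[0,1]^n\times\mathbb R^p:(u(x),y)\in P\},\qquad u_i(x)=\sum_{j\in N_i}x_j-k. \tag{4}$$

Thus each integer variable counts how many of a set of identical items are chosen. We write $L(k)$ for the least length of a $\mathcal D$-proof of $f(u(x),y)\le0$ from $P^k$.

Cook, Kannan and Schrijver [6] showed that an inequality for a general mixed integer program may have no finite proof by split cuts. Further examples, and criteria for infinite rank, appear in [4, 9, 10, 11, 14]. The phenomenon disappears with 0-1 variables, so $L(k)$ is always finite. Our main result, Theorem 2.1, shows that it returns as exponential length. If $\mathcal D$ has bounded dimension or $\mathcal D=\mathcal M$, then $L(k)$ is bounded when $P$ admits a finite proof and is $2^{\Theta(k)}$ otherwise.

Exponential lower bounds for Chvátal-Gomory, lift-and-project and split cuts have been obtained by interpolation on particular infeasible systems [16, 7, 8]. See [19] for a recent bound for semidefinite cuts, and [3] for comparisons of cutting with branching. Theorem 2.1 applies instead to the encoding of every bounded program, and it is precise enough to separate families that differ by one term.

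Section 2 states the dichotomy and proves its bounded half. Section 3 proves the exponential half in bounded dimension. Section 4 treats $\mathcal M$ and shows what each additional term is worth.

## 2 Critical faces

Let

$$W=\{z\in\mathbb Z^d: (z,y)\in P\text{ and } f(z,y)=0\text{ for some }y\}.$$

By convexity, every integer point of $\operatorname{conv}W$ belongs to $W$. A face $M$ of $\operatorname{conv}W$ is *critical* if some $(u,y)\in P$ has $u\in M$ and $f(u,y)>0$. A disjunction on $\mathbb R^d$ *avoids* $M$ if none of its terms meets the relative interior of $M$.

**Theorem 2.1.** *Let $\mathcal D$ be a family of dimension at most $e$, or let $\mathcal D=\mathcal M$.*

*(a) If every critical face is avoided by an instance of a member of $\mathcal D$, then $f\le0$ has a $\mathcal D$-proof from $P$, and $L(k)$ is at most the length of that proof for all $k$.*

*(b) Otherwise $f\le 0$ has no $\mathcal D$-proof from $P$, and for all $k\ge2R$*

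$$L(k)\ge\begin{cases}2^{\,k/2-d(R+2)^{e+1}}&\text{if }\mathcal D\text{ has dimension at most }e,\\ 2^{\,k/64-1}&\text{if }\mathcal D=\mathcal M.\end{cases}$$

The link between such faces and finite rank is due to Del Pia [10] for lattice-free polyhedra, and Step 1 below is the convergence theorem of Owen and Mehrotra [15]. We prove (a) in full because we need arbitrary disjunctions and individual cuts. The new part of the theorem is the exponential bound in (b).

*Proof of (a).* **Step 1.** Suppose $W=\emptyset$, so that $f<0$ on $P_I$. Consider the polytopes obtained from $P$ by finitely many cuts from splits on single variables, and let $Q^*$ be their intersection. Two sequences of cuts can be concatenated. Hence a compact set that misses $Q^*$ misses one of these polytopes.

Suppose an extreme point of $Q^*$ has $a<u_i<a+1$ for an integer $a$. Then some affine function $\varphi$ is positive at that point and negative on both $Q^*\cap\{u_i\le a\}$ and $Q^*\cap\{u_i\ge a+1\}$. The points of $P$ that lie in one of the two terms and have $\varphi\ge0$ form a compact set that misses $Q^*$. So $\varphi\le0$ is a cut for one of our polytopes, a contradiction.

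Therefore $Q^*=P_I$. The compact set $P\cap\{f\ge0\}$ then misses one of the polytopes, and $f\le0$ has a proof.

**Step 2.** We use induction on the dimension of $M=\operatorname{conv}W$, with $P$ fixed and $f$ varying. Step 1 covers the empty case.

Let $g(u)$ be a rational affine function that is nonnegative, and not identically zero, on $M$. Take a rational $\lambda>0$ so small that $f-\lambda g<0$ at every vertex of $P_I$ with $f<0$. Then $f-\lambda g\le0$ on $P_I$, and the set $W$ belonging to $f-\lambda g$ is $W\cap\{g=0\}$. Its convex hull is empty or a proper face of $M$. On that face $g=0$, so the critical faces for $f-\lambda g$ are critical for $f$. By induction,

$$f\le\lambda g\quad\text{has a }\mathcal D\text{-proof from }P. \tag{5}$$

If $M$ is critical, take an instance that avoids it. For each nonempty term $T$, polyhedral separation [18, Theorem 20.2] gives an affine $g_T$ that is nonpositive on $T$, nonnegative on $M$, and not identically zero on $M$. It can be taken rational, since $T$ and $M$ are rational. After deriving (5) for every $g_T$, we have $f\le0$ on every term. So $f\le0$ is a cut.

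If $M$ is not critical, then $f\le0$ on $P\cap\{u\in M\}$. Linear programming duality gives a rational affine $g(u)$ with $f\le g$ on $P$ and $g\le0$ on $M$. By the definition of $W$, in fact $g=0$ on $M$. Choose a positive integer $\nu$ with $\nu g$ integral, and derive (5) for the function $1-\nu g$. Then $f\le0$ holds on both terms of the split $(\nu g\le0)\vee(\nu g\ge1)$.

**Step 3.** The map $x\mapsto u(x)$ has integral components. Substituting it into a $\mathcal D$-proof from $P$ gives a $\mathcal D$-proof of the same length from $P^k$. □

By Step 3, the first assertion of (b) follows from the lower bounds. These are proved in Sections 3 and 4.

**Corollary 2.2.** *For $P$, $f$ and $\mathcal D$ fixed as in Theorem 2.1, $L(k)$ is either bounded or $2^{\Theta(k)}$. The second case holds whenever $f\le0$ has infinite rank for $P$ with respect to $\mathcal D$.*

*Proof.* Infinite rank excludes a finite proof. It remains to see that $L(k)\le2^n$, which is the usual simulation of enumeration [7]. For a partial 0-1 assignment, let $D(x)$ be the sum of $|x_j-\xi_j|$ over its assigned values $\xi_j$. For large $\lambda$, the inequality $f\le\lambda D$ is valid on $P^k$ at every leaf of the complete enumeration tree. At any other node it is a split cut, given the inequalities of the two children. □

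## 3 Exponential lower bounds

Fix $k\ge2R$ and a critical face $M$, and let $V=M\cap\mathbb Z^d$. For each $z\in V$ choose $y^z$ with $(z,y^z)\in P$ and $f(z,y^z)=0$. Let $G$ be the convex hull of these points.

Choose $(u^*,y^*)\in P$ with $u^*\in M$ and $f(u^*,y^*)>0$. Choose $\bar y$ with $(u^*,\bar y)\in G$, and put $v=y^*-\bar y$. The function $f$ increases in the direction $(0,v)$. Every relative interior point $(u,y)$ of $G$ is a convex combination of points of $G$ that gives positive weight to $(u^*,\bar y)$. Hence

$$(u,y+\varepsilon v)\in P\quad\text{for }(u,y)\in\operatorname{relint}G\text{ and small }\varepsilon>0. \tag{6}$$

A *restriction* $\rho$ assigns 0-1 values to $|\rho|$ of the variables $x_j$ and leaves the others *free*. We write $\rho\subseteq\rho'$ if $\rho'$ extends $\rho$, and we regard 0-1 vectors as restrictions of size $n$.

An *anchor* of $\rho$ is a 0-1 vector $x\supseteq\rho$ with $u(x)\in V$. We say that it lies *over* $u(x)$. Let $C_\rho$ be the convex hull of the anchors of $\rho$. If $|\rho|\le k$, there is an anchor over every $z\in V$. If $|\rho|\le k/2$, each anchor has a free 0 and a free 1 in every block.

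An inequality $ax+by\le\beta$, valid for the feasible points of $P^k$, *blocks* $\rho$ if $bv>0$ and equality holds at $(x,y^{u(x)})$ for every anchor $x$ of $\rho$. For instance, $f\le0$ blocks the empty restriction.

**Lemma 3.1.** *Suppose a valid inequality blocks some restriction of size at most $k/2$. Then it blocks a restriction $\kappa$, called its core, that is contained in every blocked restriction of size at most $k/2$.*

*Proof.* Let $\rho$ be blocked, with $|\rho|\le k/2$. Given two free variables of $N_i$, some anchor of $\rho$ gives them different values. Exchanging these values gives another anchor of $\rho$ over the same point. So $a_j$ has a common value $\alpha_i$ on the free variables of $N_i$. These are more than half of the block, so $\alpha_i$ does not depend on $\rho$.

Now exchange the value of a fixed variable $x_j$, $j\in N_i$, with the opposite value of a free variable of $N_i$. The result is still feasible. Hence $a_j\ge\alpha_i$ if $\rho$ sets $x_j=1$, and $a_j\le\alpha_i$ if $\rho$ sets $x_j=0$.

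Let $\kappa$ set $x_j=1$ where $a_j>\alpha_i$ and $x_j=0$ where $a_j<\alpha_i$. Then $\kappa\subseteq\rho$. On the anchors of $\kappa$, the value $ax$ depends only on $u(x)$. Since $\rho$ has an anchor over every point of $V$, the inequality blocks $\kappa$. □

We say that a disjunction *catches* the 0-1 vector $\xi$ *at* $\rho$ if one of its terms meets $\operatorname{relint}C_{\rho'}$ for some $\rho'$ with $\rho\subseteq\rho'\subseteq\xi$ and $|\rho'|\le k/2$.

The next lemma is a bottleneck count in the manner of Haken [13]. In it, the terms of a disjunction may be any subsets of $\mathbb R^n$ that together contain the feasible 0-1 vectors.

**Lemma 3.2.** *Let $0\le s\le k/2$ and $\delta\ge0$. Consider a proof of $f\le0$ from $P^k$. Suppose that each of its disjunctions, at each $\rho$ with $|\rho|\le s$, catches all but a fraction $\delta$ of the 0-1 vectors that extend $\rho$. Then the length of the proof is at least $1/\max\{\delta,2^{-s}\}$.*

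*Proof.* We charge each $\xi\in\{0,1\}^n$ to a cut. Consider the first cut that has a core $\kappa\subseteq\xi$ with $|\kappa|\le s$. It exists because the last cut has the empty core. If its disjunction does not catch $\xi$ at $\kappa$, charge $\xi$ to this cut.

Otherwise some term contains a point $\hat x\in\operatorname{relint}C_{\rho'}$, where $\kappa\subseteq\rho'\subseteq\xi$ and $|\rho'|\le k/2$. Write $\hat x=\sum_x\mu_xx$ as a convex combination of all the anchors of $\rho'$ with positive weights, and put $\hat y=\sum_x\mu_xy^{u(x)}$. Then $(u(\hat x),\hat y)\in\operatorname{relint}G$. By (6), the point $(\hat x,\hat y+\varepsilon v)$ lies in $P^k$ for small $\varepsilon>0$.

This point lies in a term. It also violates our cut, since the cut blocks $\kappa$. So some earlier cut is violated by it for arbitrarily small $\varepsilon>0$. That earlier cut is valid at the anchors, so it is tight at $(\hat x,\hat y)$ and has $bv>0$. As all weights are positive, it blocks $\rho'$. Its core is therefore contained in $\xi$, and by the choice of the first cut this core has size greater than $s$. Charge $\xi$ to the earlier cut.

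A cut whose core has size at most $s$ is charged with at most a fraction $\delta$ of $\{0,1\}^n$. A cut with a larger core is charged with at most a fraction $2^{-s}$. □

*Proof of Theorem 2.1(b) in bounded dimension.* Let $M$ be a critical face that no instance avoids. Put $r=R+2$ and $s=k/2-dr^{e+1}$. We may assume $s\ge0$. We show that Lemma 3.2 applies with $\delta=0$.

Take a disjunction of the proof. It is the preimage of some $\Delta\in\mathcal D$ under an integral affine map $A$, whose columns $A_j$ have at most $e$ components. Let $|\rho|\le s$ and $\xi\supseteq\rho$.

In each block, divide as many free variables as possible into groups of size $r$ whose columns are congruent modulo $r$. Fewer than $r^{e+1}$ variables per block are left over. Fix these as in $\xi$ to obtain $\rho'$. Then $|\rho'|\le k/2$.

Suppose $\rho'$ fixes $\omega$ ones and $\zeta$ zeros in $N_i$ and leaves $\gamma\geq1$ groups. Then $r\gamma=2k+R-\omega-\zeta$. Since $R\ge3$ and $k\ge2R$, we have $\gamma\le k/2$. Hence $\gamma\le k-\omega$ and $\gamma\le k-\zeta$. These two inequalities are equivalent to

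$$\gamma-1\le k-1-\omega\le(r-1)(\gamma-1).$$

So we can give every group of $N_i$ except the first an integer *total* between 1 and $r-1$, with these totals summing to $k-1-\omega$. Give the first group the total $u_i+1$.

Define an affine map $\phi:\mathbb R^d\to\mathbb R^n$ as follows: $\phi(u)$ agrees with $\rho'$, and each variable of a group equals the total of that group divided by $r$. This map has two properties.

First, $A\circ\phi$ has integral components, because the columns of each group sum to a multiple of $r$. The preimage of $\Delta$ under $A\circ\phi$ is thus an instance on $\mathbb R^d$, and it does not avoid $M$. So $\phi(u^0)$ lies in a term of our disjunction for some $u^0\in\operatorname{relint}M$.

Second, for $z\in V$ we have $u(\phi(z))=z$, and all free coordinates of $\phi(z)$ lie strictly between 0 and 1. The points of the cube that agree with $\rho'$ and have $u(x)=z$ form an integral polytope. So $\phi(z)$ is a convex combination, with positive weights, of all the anchors of $\rho'$ over $z$. Since $u^0$ is a convex combination of all points of $V$ with positive weights, $\phi(u^0)\in\operatorname{relint}C_{\rho'}$.

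Hence $\xi$ is caught at $\rho$, and $L(k)\ge2^s$. □

## 4 The number of terms

For an integral polytope $M\subseteq[0,R]^d$, let

$$F(M)=\{u\in\mathbb R^d: g(u)\ge1\text{ for every integral }g\text{ that is positive on }\operatorname{relint}M\}.$$

By separation, $F(M)\subseteq M$. For full-dimensional $M$ this set is the *Fine interior* of toric geometry; see [5]. It is what remains of $\operatorname{relint}M$ after one round of rounding strict inequalities. The criterion below is thus related to the verification cuts of Dey and Pokutta [12].

**Lemma 4.1.** *An instance of a member of $\mathcal M$ avoids $M$ if and only if $F(M)=\emptyset$.*

*Proof.* If (3) avoids $M$, then every $g_i$ is at least 1 on $F(M)$. Since the $g_i$ sum to $q-1$, the set $F(M)$ is empty.

Conversely, suppose $F(M)=\emptyset$. The functions $u_i+1$ and $R+1-u_i$ are among those defining $F(M)$. By compactness, finitely many of the inequalities $g\ge1$ already have no common solution. Farkas' lemma gives nonnegative integers $\lambda_i$ with $\sum_i\lambda_i(g_i-1)\equiv-\tau$, where $\tau$ is a positive integer. List each $g_i$ exactly $\lambda_i$ times, and add $\tau-1$ to one entry of the list. The result has the form (3) and avoids $M$. □

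Repeated terms therefore play the role of Farkas multipliers.

We return to the notation of Section 3. For $|\rho|\le k/2$ and $c\in M$, let $\bar x(\rho,c)$ be the point that agrees with $\rho$, is constant on the free variables of each block, and has $u(x)=c$. It depends affinely on $c$. For $c\in V$ it is the average of the anchors of $\rho$ over $c$. Each free coordinate, and its complement, is at least $(k/2)/(3k/2+R)$. Therefore

$$\text{every free coordinate of }\bar x(\rho,c)\text{ lies in }[1/4,3/4]. \tag{7}$$

**Lemma 4.2.** *Let $|\rho|\le k/2$, let $z\in V$, and let $g(x)$ be affine. On the points that agree with $\rho$ we can write*

$$g(x)=g_0(u(x))+\sum_{j\in J}w_j\ell_j(x), \tag{8}$$

*where $g_0$ is affine, $J$ is a set of free variables, $w_j>0$, $\ell_j\in\{x_j,1-x_j\}$, and all the $\ell_j$ vanish at some anchor of $\rho$ over $z$. If $g$ is integral, so are $g_0$ and the $w_j$. If $g\ge0$ on $C_\rho$, then $g_0(z)\ge0$. If moreover $|J|\le k/2$, then $g_0\ge0$ on $M$.*

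*Proof.* The anchors of $\rho$ over $z$ all have the same number $t_i\ge1$ of ones among the free variables of $N_i$. Let $\alpha_i$ be the $t_i$-th smallest coefficient of $g$ on these variables. Subtract $\sum_i\alpha_iu_i(x)$ from $g$, and let $J$ be the set of free variables whose coefficient is now nonzero. Take $\ell_j=x_j$ for a positive coefficient and $\ell_j=1-x_j$ for a negative one. This gives (8).

At the anchor that puts its ones on the smallest coefficients, all $\ell_j$ vanish and $g=g_0(z)$. If $|J|\le k/2$, extend $\rho$ by $\ell_j=0$ for $j\in J$. The extension has size at most $k$, so it has an anchor over every point of $V$, and at these anchors $g=g_0$. □

*Proof of Theorem 2.1(b) for $\mathcal M$.* By Lemma 4.1 there are a critical face $M$ and a point $c\in F(M)$. Fix a disjunction (3) in the variables $x$, with any number of terms.

We claim the following. If $|\rho|\le k/2$ and no term meets $\operatorname{relint}C_\rho$, then at most three further variables can be fixed so that the extended restriction $\rho'$ has $C_{\rho'}$ inside a term.

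Since the $g_i$ sum to $q-1$, one of them, say $g$, satisfies $g(\bar x(\rho,c))<1$. It is positive on $\operatorname{relint}C_\rho$, hence nonnegative on $C_\rho$. As $c\in\operatorname{conv}V$, we have $g(\bar x(\rho,z))<1$ for some $z\in V$. Write $g$ in the form (8) for this $z$. We have $g_0(z)\ge0$ and $w_j\ge1$, so (7) gives $|J|\le3$. Hence $g_0\ge0$ on $M$.

Now $g_0$ is integral and $g_0(c)\le g(\bar x(\rho,c))<1$. By the definition of $F(M)$, $g_0$ is not positive on $\operatorname{relint}M$. So $g_0$ vanishes on $M$. Fixing $\ell_j=0$ for $j\in J$ makes $g$ vanish at every anchor, which proves the claim.

Put $s=k/4$. Let $|\rho|\le s$, and let $\xi\supseteq\rho$ be uniformly random. Perform the following step up to $\lfloor k/12\rfloor$ times. If a term meets $\operatorname{relint}C_\rho$ for the current restriction, stop: $\xi$ is caught. Otherwise take the variables given by the claim and extend the restriction by their values in $\xi$. With conditional probability at least $1/8$ these are the values of the claim, and then $\xi$ is caught.

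The restriction never exceeds size $k/2$. So Lemma 3.2 applies with $\delta=(7/8)^{\lfloor k/12\rfloor}$. Since $\delta\ge 2^{-s}$ and $\log_2(8/7)>12/64$, we get $L(k)\ge1/\delta\ge2^{k/64-1}$. □

Thus monoidal cuts give proofs of bounded length exactly when $F(M)=\emptyset$ for every critical face $M$.

We next show that no term is superfluous. For $q\ge3$ put $g_i=u_i$ for $i<q$ and $g_q=q-1-\sum_{i<q}u_i$, and let

$$P_q=\{(u,y)\in\mathbb R^{q-1}\times\mathbb R: 0\le y\le g_i(u),\ i=1,\dots,q\}.$$

Polytopes of this shape were used in [6] for $q=3$ and in [14] for larger $q$. We encode $P_q$ with $R=q$.

**Theorem 4.3.** *Let $q\ge3$ and $k\ge6q$. For $P_q^k$, the inequality $y\le0$ is a single monoidal cut with $q$ terms. Consider any proof of it in which each disjunction has at most $q-1$ terms. The terms may be arbitrary convex subsets of $\mathbb R^n$, and they need only cover the feasible 0-1 vectors. Such a proof has length at least $2^{k/2-3q}$.*

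*Proof.* The first statement follows from Proposition 1.2.

For the second, the simplex $M=\{u:g_i(u)\ge0\text{ for all }i\}$ is critical. For each $i$, it has an integer point with $g_i=0$ and all other $g_l=1$. This point lies on only one facet. Hence $V$ cannot be covered by $q-1$ proper faces of $M$.

We apply Lemma 3.2 with $s=k/2-3q$ and $\delta=0$. Fix a disjunction, a restriction $\rho$ with $|\rho|\le k/2-2q$, and $\xi\supseteq\rho$.

For each $z\in V$, some term $T$ contains at least a fraction $1/(q-1)$ of the anchors of $\rho$ over $z$. Let $\Phi_T$ be the smallest face of $C_\rho$ that contains all the anchors of $\rho$ lying in $T$. The average of these anchors lies in $T\cap\operatorname{relint}\Phi_T$. Let $g$ be affine, nonnegative on $C_\rho$, and zero there exactly on $\Phi_T$. Write $g$ in the form (8) for $z$.

Since $g$ vanishes at an anchor over $z$, we have $g_0(z)=0$, and all $\ell_j$ vanish at the anchors in $T$ over $z$. Apply (7) repeatedly, fixing one variable at a time. It shows that $2q$ of the $\ell_j$ would vanish together on at most a fraction $(3/4)^{2q}<1/q$ of the anchors over $z$. Hence $|J|<2q$, and so $g_0\ge0$ on $M$.

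It follows that $\Phi_T$ is spanned by the anchors of $\rho$ at which $g_0(u(x))$ and all the $\ell_j$ vanish. Its image $u(\Phi_T)$ is the face $M\cap\{g_0=0\}$, which contains $z$.

We obtain at most $q-1$ faces $u(\Phi_T)$, and they cover $V$. So one of them is $M$. For that term $T$ we have $\Phi_T=C_{\rho'}$, where $\rho'$ extends $\rho$ by $\ell_j=0$ for $j\in J$, and $|\rho'|\le k/2$.

If $\rho'\subseteq\xi$, then $\xi$ is caught. Otherwise $\ell_j(\xi)=1$ for some $j\in J$. Extend $\rho$ by this one value. The term $T$ contains no anchor of the new restriction.

Start with $|\rho|\le s$ and repeat this argument. Each repetition catches $\xi$ or removes one more term at the cost of one variable. The terms cover the anchors, so they cannot all be removed. Hence $|\rho|\le k/2-2q$ throughout, and $\xi$ is eventually caught. □

For few integer variables the obstructions can be listed. We use two classification results, both up to unimodular equivalence.

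- A lattice polygon without interior lattice points has lattice width one or is $\operatorname{conv}\{0,2e_1,2e_2\}$ [17].
- Exactly nine three-dimensional lattice polytopes have no interior lattice point and a nonempty Fine interior [5, Appendix B].

**Corollary 4.4.** *If $d\le2$, then $L(k)$ is bounded for $\mathcal M_3$. If $d=3$, then $L(k)$ is exponential for $\mathcal M$ if $\operatorname{conv}W$ is critical and is one of these nine polytopes. In all other cases with $d=3$ it is bounded.*

*Proof.* A critical face $M$ has a point of $P$ with $f>0$ above each of its relative interior points. So none of these points is integral.

If $\dim M\le2$, then within its affine hull $M$ is a unit segment, a polygon of width one, or the triangle above. In each case it is avoided by (3) with $q\le3$. Composing with an integral retraction onto the affine hull extends this disjunction to $\mathbb R^d$. Now apply Theorem 2.1 and Lemma 4.1. □

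The case $d\le2$ rests on the known finite convergence with splits and integral triangles [11].

**Example.** The following simplex comes from the Godeaux surface; compare [5]. Let

$$\Lambda=\Big\{t\in\mathbb Z^4:\ \sum_it_i=5,\ \ \sum_i i\,t_i\equiv0\pmod 5\Big\}.$$

This is an affine lattice of rank three, which we identify with $\mathbb Z^3$. After a translation, the simplex $M=\operatorname{conv}\{5e_1,\dots,5e_4\}$ lies in a box $[0,R]^3$. Let $P$ be given by $0\le y\le t_i$ for $i=1,\dots,4$, and let $f=y$.

A point of $\Lambda$ with all $t_i\ge1$ would be $(1,1,1,1)+e_i$, whose weighted sum $10+i$ is not divisible by 5. So $\bigvee_i(t_i\le0)$ is a valid disjunction. It yields $y\le0$ as a single cut, for $P$ and for every $P^k$. The face $M$ is critical.

An integral function positive on $\operatorname{relint}M$ has the form $g(t)=\frac15\sum_ic_it_i$, where the $c_i=g(5e_i)$ are nonnegative integers, not all zero. Integrality on $\Lambda$ forces $c_i\equiv\alpha+\beta i\pmod5$ for some $\alpha$ and $\beta$. If $\beta\equiv0$, then $\sum_ic_i\ge4$. Otherwise the four residues are distinct and $\sum_ic_i\ge6$.

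At the barycenter of $M$ we therefore have $g=\frac14\sum_ic_i\ge1$, so $F(M)\ne\emptyset$. By Theorem 2.1, this one four-term cut takes at least $2^{k/64-1}$ monoidal cuts to derive, with no limit on the number of terms in each.

## 5 Practical considerations

Three questions bear on how these results should be read.

1. *Where do the lopsided cuts stand?* Take a tableau row $x_1=a_0-\sum_ja_jx_j$ with $x_1\in\{0,1\}$ and $0<a_0<1$. Let $S$ index the integer nonbasic variables with $a_j\ge a_0$. Multiply the Right lopsided cut of [2] by $1-a_0$ and add the row. The result is
$$x_1+\sum_{j\in S}x_j+\sum_{j\notin S}\frac{\max\{a_j,0\}}{a_0}\,x_j\ge1.$$
This is a cut from the split on $x_1+\sum_{j\in S}x_j$, and the Left cut is symmetric. So the lopsided cuts belong to $\mathcal M_2$, however many copies of a term produce them. By Theorem 4.3, a single well-chosen third term can be worth exponentially many GMI and lopsided cuts.

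2. *Do the lower bounds concern approximate optimization?* They do not. For fixed rational $\varepsilon>0$, Steps 1 and 3 of Section 2 derive $f\le\varepsilon$ with a number of split cuts that does not depend on $k$. The exponential cost is that of closing the gap exactly. It also requires continuous variables, since a pure integer program has no critical faces.

3. *Which methods escape them?* Branching does: a tree with $q$ leaves, branching on $u_1(x),\dots,u_{q-1}(x)$ in turn, proves $y\le0$ for $P_q^k$. The bounds also say nothing about disjunctions on continuous variables that happen to be integral at an optimum, or about encodings other than (4).

## 6 Conclusions

On unary encodings of bounded mixed integer programs, exact proofs by disjunctive cuts of bounded dimension have either bounded or exponential length. The boundary is the one between finite derivability and its failure in the original variables. Known examples of infinite rank on polytopes, such as those for $t$-branch split cuts [9, 14], thereby become exponential lower bounds for mixed 0-1 programs.

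For weakened 0-1 splits the same dichotomy holds with no bound on the number of terms. Each additional term can save exponentially many cuts, even against all disjunctions with fewer convex terms. When a critical face has a nonempty Fine interior, no number of additional terms gives a short proof.
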